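# Non-crossing Constraints in Simultaneous Bayesian Quantile Estimation: A Root-n Threshold with a Correction to the Posterior Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile planes estimated from a product of $K$ asymmetric Laplace likelihoods can be kept from crossing by truncating the prior or by rearranging the output. We ask whether the two routes lead to the same inference. We consider a correctly specified linear quantile model with i.i.d. observations, bounded covariates and smooth conditional densities. The levels are equally spaced in a compact subinterval of $(0,1)$, the scales are fixed or learned within a compact range, and $K$ grows at most polynomially in the sample size $n$. At an interior level, the two routes give asymptotically the same credible intervals if and only if $K=o(\sqrt n)$. When $K$ is proportional to $\sqrt n$, truncation strictly shortens the intervals without improving the point estimate to first order. When $K/\sqrt n\to\infty$, their coverage tends to zero. If in addition the spacing of the levels is at least $(\log n)^2/n$, the posterior is then asymptotically normal at the rate $n^{-1/4}K^{-1/2}$, with a matrix geometric mean as covariance. Under this spacing condition we also give a correction that works in all three regimes: summing posterior covariances over neighbouring levels recovers the unconstrained covariance and yields valid intervals.

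Key words: Asymmetric Laplace distribution; Bernstein–von Mises theorem; Coverage; Crossing; Pseudo likelihood; Simultaneous quantile regression

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) estimates the $\tau^{th}$ conditional quantile $X^T\beta(\tau)$ of a response $Y$ by a minimizer $\hat\beta(\tau)$ of

$$L_\tau(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-X_i^T\beta),\qquad \rho_\tau(u)=u(\tau-I_{(u\le0)}).$$

Yu and Moyeed (2001) gave a Bayesian version based on the asymmetric Laplace distribution (ALD). Sriram, Ramamoorthi and Ghosh (2012) multiplied $K$ such likelihoods, one for each level and each with its own scale, and proved posterior consistency for fixed $K$. They suggest that a dense grid of levels can stand in for the whole conditional distribution. They also offer two ways of making the fitted quantiles monotone. One is a prior that excludes crossing. The other is to rearrange the posterior means and credible bounds as in Chernozhukov et al. (2010).

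In this paper, we ask whether this choice matters. We study the simplest prior of the first kind, in which independent priors for the $K$ planes are truncated to the non-crossing set. The truncation states something true about the parameter and involves no smoothing parameter, so one might expect it to be harmless.

Our answer, under the assumptions of section 3, has three parts.

(a) The first-order behaviour of the posterior mean is unaffected, but the posterior spread has a threshold at $K\asymp\sqrt n$. Below it the constraint has no first-order effect. At the threshold the credible intervals are strictly shorter. Above it their coverage tends to zero. Rearrangement has no such effect.

(b) We identify the marginal limit law in each regime. Above the threshold, when the spacing of the levels is at least $(\log n)^2/n$, it is normal. Its covariance is half the geometric mean of the unconstrained covariance and a matrix determined by the non-crossing cone.

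(c) Under the same spacing condition, the lost variance reappears as covariance with neighbouring levels. Adding it back gives valid intervals from the constrained posterior alone.

For a single quantile, posterior consistency is due to Sriram et al. (2013). Sriram (2015) and Yang et al. (2016) gave the normal limit and sandwich adjustments for its misspecified variance; see also Ji et al. (2024). We show that the adjustment of Yang et al. becomes inconsistent at the threshold. Among methods for several quantiles, Dortet-Bernadet and Fan (2012) restrict a product of ALD posteriors to non-crossing curves, Rodrigues and Fan (2017) post-process separate fits, and Kohns and Szendrei (2025) link the levels by a shrinkage prior. The closest asymptotic result known to us is that of Bondell et al. (2010). It shows that the constrained and unconstrained frequentist estimators are equivalent when the spacing is of larger order than $n^{-1/2}$. Zhou et al. (2020) found a different side effect of high-dimensional truncation, for normal priors on an orthant. We know of no earlier limit theorem for the truncated ALD posterior on a growing grid.

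Several ideas come from statistical mechanics. Without covariates, the posterior can be read as a one-dimensional Coulomb gas (section 4), whose description by ordered variables and transfer operators goes back to Baxter (1963) and Kunz (1974); see Chafaï et al. (2022). Diffusion limits for random walks in a potential appear in Ioffe et al. (2015). The identity behind (c) is an analogue of the sum rule of Stillinger and Lovett (1968). Our setting has vectors ordered by a cone and a random, non-smooth potential, so we prove the required statements directly.

Section 2 describes the model and the correction. Section 3 states the results, section 4 gives examples and section 5 concludes. Proofs are in the appendices.

## 2 Methodology

### 2.1 The Constrained Pseudo-Posterior

Let the covariates lie in a compact set $\mathcal X\subset\mathbb R^p$. Fix $0<a<b<1$, and let $a=\tau_1<\dots<\tau_K=b$ be equally spaced with spacing $h_n$. The planes $x^T\beta_1,\dots,x^T\beta_K$ are in increasing order on $\mathcal X$ exactly when all successive differences lie in the cone

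$$\mathcal C=\{\eta\in\mathbb R^p: x^T\eta\ge0\ \text{ for all }x\in\mathcal X\}.$$

With priors $\pi$ on each coefficient vector and $\nu$ on each scale, the constrained posterior is proportional to

$$\prod_{l=1}^K\sigma_l^{-n}e^{-L_{\tau_l}(\beta_l)/\sigma_l}\,\pi(\beta_l)\,d\beta_l\,\nu(d\sigma_l)\ \prod_{l=2}^K I_{(\beta_l-\beta_{l-1}\in\mathcal C)}.\tag{1}$$

Omitting the indicators gives the unconstrained posterior. We write $E_n$ and $\mathrm{Cov}_n$ for expectation and covariance under (1).

### 2.2 A Corrected Variance

For a level $\tau_j$ and a window $w_n>0$, define

$$R_j=n\sum_{l:\,|\tau_l-\tau_j|\le w_n}\mathrm{Cov}_n(\beta_j,\beta_l),\qquad \hat V_j=\frac{\tau_j(1-\tau_j)}{\hat\sigma_j^2}\,R_j\hat DR_j^T.\tag{2}$$

Here $\hat D=n^{-1}\sum X_iX_i^T$, and $\hat\sigma_j$ is the point of the support of $\nu$ nearest to $L_{\tau_j}(E_n\beta_j)/n$. Keeping only the term $l=j$ gives the adjustment of Yang et al. (2016). The other terms are available from the same posterior sample.

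## 3 Theoretical Properties

### 3.1 Posterior Contraction and Limit Laws

Assumptions 1 and 2 concern the true distribution, assumption 3 the prior and assumption 4 the grid.

**Assumption 1:** $(Y_i,X_i)$ are i.i.d. with $E|Y|<\infty$ and $X\in\mathcal X$. Every point of $\mathcal X$ has first coordinate 1, and $D=E(XX^T)$ is nonsingular.

**Assumption 2:** The conditional density $f(y|x)$ is bounded and Lipschitz in $y$, uniformly in $x$. For $\tau\in[a,b]$ the conditional quantile is $x^T\beta_0(\tau)$. The function $\beta_0$ has a Lipschitz derivative $v$, and $x^Tv(\tau)>0$ for all $x\in\mathcal X$.

**Assumption 3:** $\pi$ is positive and bounded, and $\log\pi$ is locally Lipschitz. The probability $\nu$ has support $[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma\le\overline\sigma<\infty$. A flat $\pi$ and a fixed scale are allowed.

**Assumption 4:** $K\to\infty$ and $\log K=O(\log n)$. The index $j=j_n$ satisfies $\tau_j\to\tau_*\in(a,b)$.

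Let $\sigma(\tau)$ be the point of $[\underline\sigma,\overline\sigma]$ nearest to $E\rho_\tau(Y-X^T\beta_0(\tau))$, and put

$$H(\tau)=E\frac{XX^T}{X^Tv(\tau)},\qquad \Sigma(\tau)=\sigma(\tau)H(\tau)^{-1},\qquad V(\tau)=\tau(1-\tau)H(\tau)^{-1}DH(\tau)^{-1}.$$

An omitted argument means $\tau_*$. The matrix $\Sigma$ is the limiting covariance of the unconstrained posterior, and $V$ is the limiting sampling covariance of $\hat\beta$. Set

$$\delta_n=\sqrt n\,h_n,\qquad \epsilon_n=n^{-1/4}\log n,\qquad \xi_l=\sqrt n\,(\beta_l-\hat\beta(\tau_l)).$$

Thus $\delta_n$ is of order $\sqrt n/K$.

**Theorem 1.** *Let $s_n=\min\{1,\max(\delta_n^{1/2},\epsilon_n)\}$. Under assumptions 1 to 4, $E_n|\xi_j|^q=O_P(s_n^q)$ for every $q\ge1$, and $E_n\xi_j\to0$ in probability.*

Two further objects describe the limits. First, let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For $0<\delta<\infty$, the equation

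$$\lambda\psi(x)=\int I_{(y-x+\delta v\in\mathcal C)}\,\psi(y)\,\phi_\Sigma(y)\,dy\tag{3}$$

has a bounded positive solution $\psi$ for exactly one $\lambda>0$, and this solution is unique up to a constant (lemma 5). Let $\mu_\delta$ be the law with density proportional to $\phi_\Sigma(x)\psi(x)\psi(-x)$.

Second, the cone $\mathcal C$ contains no line and has $v(\tau)$ in its interior. For $\theta$ in the interior of the dual cone $\mathcal C^*$, let $P_\theta$ have density proportional to $e^{-\theta^T\eta}I_{(\eta\in\mathcal C)}$. This is a regular exponential family, so its mean map is a diffeomorphism onto the interior of $\mathcal C$ (Barndorff-Nielsen 1978, chapter 9). Let $S$ be the covariance of the member with mean $v$, and put

$$\Gamma=\tfrac12\,\Sigma^{1/2}\big(\Sigma^{-1/2}S\,\Sigma^{-1/2}\big)^{1/2}\Sigma^{1/2}.\tag{4}$$

This is half the geometric mean of $\Sigma$ and $S$.

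**Theorem 2.** *Under assumptions 1 to 4, the following limits of posterior laws hold in probability, in total variation and with convergence of all moments.*

*(a) If $\delta_n\to\infty$, the law of $\xi_j$ tends to $N(0,\Sigma)$. For the unconstrained posterior this holds whatever the behaviour of $\delta_n$.*

*(b) If $\delta_n\to\delta\in(0,\infty)$, the law of $\xi_j$ tends to $\mu_\delta$. For every $c\neq0$ and $r>0$, the set $\{|c^Tx|\le r\}$ has strictly larger probability under $\mu_\delta$ than under $N(0,\Sigma)$.*

*(c) If $\delta_n\to0$ and $h_n\ge(\log n)^2/n$, the law of $\delta_n^{-1/2}\xi_j$ tends to $N(0,\Gamma)$.*

In case (c) the posterior covariance of $\beta_j$ is asymptotic to $h_n\Gamma/\sqrt n$. Refining the grid therefore shrinks the posterior, although no data have been added.

### 3.2 Coverage and its Correction

Fix $c\ne0$ and $0<\alpha<1$. Let $r_\delta$ be the $1-\alpha$ quantile of $|c^Tx|$ under $\mu_\delta$, with $\mu_\infty=N(0,\Sigma)$ and $r_0=0$. By theorem 2(b), $0<r_\delta<r_\infty$ for $0<\delta<\infty$.

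**Corollary 1.** *Let assumptions 1 to 4 hold and $\delta_n\to\delta\in[0,\infty]$.*

*(a) The equal-tailed $1-\alpha$ credible interval from (1) for $c^T\beta_j$ has endpoints $c^T\hat\beta(\tau_j)\pm n^{-1/2}r_\delta+o_P(n^{-1/2})$. Its coverage of $c^T\beta_0(\tau_j)$ tends to*

$$2\Phi\big(r_\delta/\sqrt{c^TVc}\big)-1,$$

*which is zero when $\delta=0$.*

*(b) For $c\in\mathcal X$, the interval obtained by sorting the $K$ lower and the $K$ upper unconstrained credible bounds has the same expansion with $r_\infty$ in place of $r_\delta$.*

Passing to subsequences shows that truncation and rearrangement give the same intervals up to $o_P(n^{-1/2})$ if and only if $K=o(\sqrt n)$.

**Remark 1.** The usual sandwich adjustment does not remove the problem. If $\delta<\infty$, then $n\,\mathrm{Cov}_n(\beta_j,\beta_j)$ tends to a matrix strictly smaller than $\Sigma$. The adjusted covariance then has a limit with determinant smaller than $\det V$, and this limit is zero when $\delta=0$.

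**Theorem 3.** *Let assumptions 1 to 4 hold and $h_n\ge(\log n)^2/n$. If $w_n\to0$ and $\sqrt n\,w_n\to\infty$, then $R_j\to\Sigma$ and $\hat V_j\to V$ in probability. Consequently the interval*

$$c^TE_n\beta_j\pm z_{1-\alpha/2}\,(c^T\hat V_jc/n)^{1/2}$$

*covers $c^T\beta_0(\tau_j)$ with probability tending to $1-\alpha$.*

The user need not know which regime applies, since $\delta_n$ is not required to converge.

## 4 Examples

**Example 1.** Take $p=1$ and write $f_*$ for the density at the $\tau_*$ quantile. Then $P_\theta$ is exponential, $S=f_*^{-2}$ and $\Sigma=\sigma/f_*$. In case (c) of theorem 2,

$$\mathrm{Var}_n(\beta_j)\sim\frac{h_n}{2\sqrt n}\sqrt{\frac{\sigma}{f_*^3}}.$$

Consider the median of a standard normal sample, with a learned scale whose range contains $(2\pi)^{-1/2}$. Then $\Sigma=1$, and the constraint multiplies the posterior variance asymptotically by $\delta_n\sqrt{\pi/2}$. For a grid of percentiles, $\delta_n<1$ whenever $n<10^4$.

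If instead the scale is fixed, the prior is flat and $a+b=1$, then (1) is the law of the order statistics from the density proportional to

$$\exp\Big[-\frac1{2\sigma}\Big\{\sum_{i,l}|Y_i-\beta_l|-nh_n\sum_{k<l}|\beta_k-\beta_l|\Big\}\Big].$$

This is a Coulomb gas in which the quantiles repel each other and the data supply the background charge.

**Example 2.** Let $\mathcal X$ be a simplex whose $p$ vertices are the rows of a matrix $M$. This includes a single covariate on an interval. Under $P_\theta$ the coordinates of $M\eta$ are independent exponentials, so $S=M^{-1}\,\mathrm{diag}(Mv)^2\,M^{-T}$ and (4) is explicit.

## 5 Conclusion

Truncating the prior and rearranging the output are interchangeable only on grids with $K=o(\sqrt n)$. On finer grids, truncation gives shorter intervals around an estimate of unchanged first-order accuracy, and (2) accounts for the missing variance. Our results concern interior levels, a fixed number of covariates and truncated independent priors. They do not cover priors that smooth across levels. For spacings below $(\log n)^2/n$ we prove contraction and vanishing coverage, but neither a limit law nor the validity of the correction.

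## Appendix A Proofs of Theorems 1 and 2

Let $W(\tau)=\sqrt n(\hat\beta(\tau)-\beta_0(\tau))$ and $d_l=\sqrt n(\hat\beta(\tau_l)-\hat\beta(\tau_{l-1}))$. After integrating out the scales, (1) has density proportional to

$$\prod_{l=1}^Ke^{-U_l(\xi_l)}\prod_{l=2}^KI_{(\xi_l-\xi_{l-1}+d_l\in\mathcal C)},\qquad U_l(0)=0.\tag{5}$$

Lemma 1 describes the $U_l$ and $d_l$. Lemma 2 and proposition 1 treat general chains of this kind. Lemmas 3 and 4 verify their hypotheses, and lemma 5 studies the law at the threshold. Constants $c,C$ may change from line to line, and $\mathbb B$ is the unit ball.

**Lemma 1.** *$W(\tau_j)\to N(0,V)$ in distribution. Every subsequence has a further subsequence along which, almost surely, the following hold for all $R,B>0$.*

*(a) $|W(\tau)-W(\tau')|=o(\epsilon_n)$ uniformly over $|\tau-\tau'|\le R/\sqrt n$.*

*(b) $U_l(\xi)=\frac12\xi^T\Sigma(\tau_l)^{-1}\xi+o(|\xi|^2+\epsilon_n^2)$ uniformly over $l$ and $|\xi|\le R$.*

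*(c) For large $n$, $U_l(\xi)\ge Bs|\xi|-C_Bs^2$ for all $l$, all $\xi$ and all $s\in[\epsilon_n,1]$.*

*Proof.* Put $\Psi_\tau(\beta)=n^{-1/2}\sum X_i(I_{(Y_i\le X_i^T\beta)}-\tau)$, a subgradient of $L_\tau/\sqrt n$. The functions $x_kI_{(y\le x^T\beta)}$ and their differences form bounded classes of VC type. For such a class with variances at most $u^2\le1/4$, the expected supremum of the empirical process is at most $C\{u\sqrt{\log(1/u)}+\log(1/u)/\sqrt n\}$ (Chernozhukov et al. 2014, corollary 5.1). Differences with $|\beta-\beta'|\le R/\sqrt n$ have variance $O(n^{-1/2})$, so their empirical process is uniformly $o_P(\epsilon_n)$. The process for the whole class is $O_P(1)$.

By assumption 2, $f(x^T\beta_0(\tau)|x)=1/x^Tv(\tau)$. Expanding the mean of $\Psi_\tau$ gives, uniformly in $\tau$ and $|u|\le R$,

$$\Psi_\tau(\beta_0(\tau)+u/\sqrt n)=\Psi_\tau(\beta_0(\tau))+H(\tau)u+o_P(\epsilon_n).\tag{6}$$

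The first term on the right is uniformly $O_P(1)$, and $H(\tau)$ is uniformly positive definite. Convexity of $L_\tau$ therefore gives $\sup|W|=O_P(1)$.

Almost surely at most $p$ observations lie on any plane $y=x^T\beta$. Hence $\Psi_\tau(\hat\beta(\tau))=O(n^{-1/2})$, and

$$H(\tau)W(\tau)=-\Psi_\tau(\beta_0(\tau))+o_P(\epsilon_n)$$

uniformly. This gives the normal limit. With the bound on differences and the Lipschitz continuity of $H$ and $\beta_0$, it also gives (a) in probability.

Let $\Delta_l(\xi)=L_{\tau_l}(\hat\beta(\tau_l)+\xi/\sqrt n)-L_{\tau_l}(\hat\beta(\tau_l))\ge0$. Integrating (6) along a segment gives

$$\Delta_l(\xi)=\tfrac12\xi^TH(\tau_l)\xi+o_P(\epsilon_n)|\xi|\qquad(|\xi|\le R).$$

Moreover,

$$U_l(\xi)=-\log\int e^{-\Delta_l(\xi)/\sigma}\nu_l(d\sigma)-\log\frac{\pi(\hat\beta(\tau_l)+\xi/\sqrt n)}{\pi(\hat\beta(\tau_l))},$$

where $\nu_l$ is the probability proportional to $\sigma^{-n}e^{-L_{\tau_l}(\hat\beta(\tau_l))/\sigma}\nu(d\sigma)$.

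The averages $L_\tau(\hat\beta(\tau))/n$ converge uniformly to $r(\tau)=E\rho_\tau(Y-X^T\beta_0(\tau))$. The function $\log\sigma+r(\tau)/\sigma$ has the unique minimizer $\sigma(\tau)$ on the support of $\nu$. Hence $\nu_l$ concentrates at $\sigma(\tau_l)$, uniformly in $l$. The first term of $U_l$ is thus $\Delta_l/\tilde\sigma$ with $\tilde\sigma\in[\underline\sigma,\overline\sigma]$, and $\tilde\sigma-\sigma(\tau_l)\to0$ uniformly while $\Delta_l$ is bounded. The second term is $O(|\xi|/\sqrt n)$ for $|\xi|\le R$, and is at least $-C|\xi|/\sqrt n$ for all $\xi$.

Pass to a subsequence along which these statements hold almost surely for all integers $R$. Then (a) and (b) follow. For $|\xi|\le R$ we have $U_l\ge c|\xi|^2-\epsilon_n^2$, which implies (c) there. For $|\xi|>R$, convexity of $\Delta_l$ gives $U_l\ge(cR-o(1))|\xi|$, with $c$ independent of $R$. Taking $R$ large proves (c). □

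All our conclusions can be checked along subsequences. **From now on we fix a data sequence for which (a) to (c) hold, and suppose that $\delta_n$ converges in $[0,\infty]$.** We identify a kernel with its integral operator on $L^2(\mathbb R^p)$.

**Lemma 2.** *Let $T\ge0$ be a square integrable kernel that is positive on $\{|x-y|<r\}$ for some $r>0$. There are $\lambda>0$, $\varrho<1$ and a.e. positive right and left eigenfunctions $\chi,\tilde\chi$, with $\langle\tilde\chi,\chi\rangle=1$, such that*

$$\|\lambda^{-k}T^k-P\|\le C\varrho^k,\qquad Pg=\chi\langle\tilde\chi,g\rangle.$$

*Proof.* The operator is compact and irreducible. By Jentzsch's theorem (Schaefer 1974, theorem V.6.6), its spectral radius $\lambda$ is positive and has a one-dimensional eigenspace spanned by a positive function. The same holds for the adjoint. The two eigenfunctions have positive inner product, so $\lambda$ is algebraically simple.

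Suppose $Tg=\lambda\omega g$ with $|\omega|=1$ and $g\neq0$. Pairing $T|g|\ge\lambda|g|$ with $\tilde\chi$ forces equality. Thus $|g|$ is proportional to $\chi$, and the phase of $g(y)$ is $\omega$ times that of $g(x)$ for a.e. $|x-y|<r$. Comparing three nearby points gives $\omega^2=\omega$. The rest of the spectrum therefore lies in a strictly smaller disc. □

Now consider, for each $n$, variables $Z_{-N_-},\dots,Z_{N_+}$ in $\mathbb R^p$ with density proportional to

$$g^-(x_{-N_-})\prod_ik_i(x_i,x_{i+1})\;g^+(x_{N_+}),$$

where $N=\min(N_-,N_+)\to\infty$. Let $\kappa=\kappa_n\ge1$. The following conditions are understood to hold for large $n$.

(K1) $k_i(x,y)\le e^{\kappa(c_0-|x|-|y|)}$.

(K2) There is $c_1$ such that, for every $M\ge1$ and suitable $\ell_0$ and $c_M$, the composition of any $\ell\ge\ell_0$ consecutive kernels is at least $e^{-\kappa(c_M+c_1\ell)}$ on $\{|x|,|y|\le M\}$.

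(K3) $\sup g^\pm\le e^{o(\kappa N)}$ and $\inf_{\mathbb B}g^\pm\ge e^{-o(\kappa N)}$.

(K4) $\kappa=1$, and $k_{i_n}\to T$ in $L^2$ whenever $i_n=o(N)$, where $T$ is as in lemma 2.

**Proposition 1.** *(a) Under (K1) to (K3), $Ee^{|Z_i|}\le C$ for $|i|\le N/2$ and large $n$.*

*(b) If (K4) also holds, the law of $(Z_0,\dots,Z_r)$ converges in total variation, for each $r$, to the law with density*

$$\lambda^{-r}\tilde\chi(x_0)\,T(x_0,x_1)\cdots T(x_{r-1},x_r)\,\chi(x_r).\tag{7}$$

*Further, let $N'=o(N)$. There are $C$ and $\varrho<1$ such that, for large $n$, $|\mathrm{Cov}(F(Z_0),F'(Z_i))|\le C\varrho^{|i|}$ for all $|i|\le N'$ and all functions $F,F'$ bounded by 1.*

*Proof.* Let $g_i^-(x_i)$ be the integral of all factors to the left of $i$, and $g_i^+(x_i)$ that of all factors to the right. We first show that

$$g_i^\pm(x)\le e^{\kappa(C-|x|)}\inf_{\mathbb B}g_i^\pm\qquad(|i|\le N/2).\tag{8}$$

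Take $c_0,c_1\ge0$, choose $c_2\ge0$ with $\int e^{-|u|}du\le e^{c_2}$, and put $M=c_0+c_1+c_2+1$. Split the integral defining $g_i^-(x)$ according to the smallest $\ell\ge\ell_0$ with $|x_{i-\ell}|\le M$. Let $J_\ell=\int_{|u|\le M}g^-_{i-\ell}(u)\,du$.

By (K1), each intermediate variable carries a factor $e^{-2\kappa|\cdot|}$, and $\ell-\ell_0$ of these variables exceed $M$ in norm. The part belonging to $\ell$ is therefore at most

$$J_\ell\exp\big[\kappa\{-|x|+(c_0+c_2)\ell-M(\ell-\ell_0)\}\big].$$

By (K2), $\inf_{\mathbb B}g_i^-\ge J_\ell\,e^{-\kappa(c_M+c_1\ell)}$. The ratio is at most $e^{\kappa(C-|x|-\ell)}$, and we may sum over $\ell$.

If no such $\ell$ exists, use the same bounds with $\ell=i+N_-\ge N/2$, restricting the first variable to $\mathbb B$ in the lower bound. By (K3) the ratio acquires a factor $e^{o(\kappa N)}$, which $e^{-\kappa\ell}$ absorbs. The argument for $g_i^+$ is symmetric. This proves (8).

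The density of $Z_i$ is proportional to $g_i^-g_i^+$, so it is at most $e^{\kappa(C-2|x|)}$. Hence $Ee^{\kappa|Z_i|}\le e^{\kappa C}$, and Jensen's inequality gives (a).

For (b), divide all kernels by $\lambda$. By (8), $\|g_i^\pm\|\le C\inf_{\mathbb B}g_i^\pm$. Therefore

$$\langle\tilde\chi,g_i^+\rangle\ge c\|g_i^+\|,\qquad\langle g_i^-,\chi\rangle\ge c\|g_i^-\|,\qquad\langle g_i^-,g_i^+\rangle\ge c\|g_i^-\|\|g_i^+\|.\tag{9}$$

Given $\varepsilon>0$, lemma 2 and (K4) provide $L$ with the following property. For large $n$, every product of $L$ consecutive kernels with indices $o(N)$ is $P+E$ with $\|E\|\le\varepsilon$.

Since $g_i^+=(P+E)g^+_{i+L}$, (9) shows that $g_i^+/\|g_i^+\|$ is within $O(\varepsilon)$ of $\chi/\|\chi\|$. It also shows that $\|g_i^+\|\ge c'\|g_{i+L}^+\|$ for small $\varepsilon$, with $c'$ independent of $L$ and $\varepsilon$. In the same way the direction of $g_i^-$ approaches that of $\tilde\chi$. The density of $(Z_0,\dots,Z_r)$ is proportional to $g_0^-k_0\cdots k_{r-1}g_r^+$, and the Cauchy–Schwarz inequality gives convergence to (7) in $L^1$.

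Finally, let $u=g_0^-$, $w=g^+_{rL}$ and $Q=k_0\cdots k_{rL-1}$. Then

$$\mathrm{Cov}(F(Z_0),F'(Z_{rL}))=\frac{\langle Fu,QF'w\rangle\langle u,Qw\rangle-\langle Fu,Qw\rangle\langle u,QF'w\rangle}{\langle u,Qw\rangle^2}.$$

The numerator is a matrix element of the exterior square $\wedge^2Q$. Since $P$ has rank one, $\|\wedge^2(P+E)\|\le(\|P\|+\varepsilon)\varepsilon$. So the numerator is at most $\{(\|P\|+\varepsilon)\varepsilon\}^r\|u\|^2\|w\|^2$ in absolute value. By (9), the denominator is at least $c^2c'^{2r}\|u\|^2\|w\|^2$. For small $\varepsilon$ the ratio is at most $C2^{-r}$. The Markov property extends this to all positive lags, and negative lags are symmetric. □

**Lemma 3.** *If $\delta_n\to\delta\in(0,\infty]$, then $Z_i=\xi_{j+i}$ satisfies (K1) to (K4). Up to a constant,*

$$T(x,y)=\phi_\Sigma(x)^{1/2}\,I_{(y-x+\delta v\in\mathcal C)}\,\phi_\Sigma(y)^{1/2},\tag{10}$$

*where the indicator is 1 if $\delta=\infty$.*

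*Proof.* In (5), give half of each $U_l$ to each adjacent kernel or end factor, and take $\kappa=1$. Lemma 1(b) and (c) give (K1) and (K3).

Applying lemma 1(a) over $\lceil\delta_n\rceil$ consecutive intervals gives $d_l=\delta_n(v(\tau_l)+o(1))$ uniformly. Hence $d_l+r\mathbb B\subset\mathcal C$ for a fixed $r\in(0,1)$. Given $|x|,|y|\le M$, take a path that goes from $x$ to 0, stays there, and then goes to $y$, with steps of length at most $r/2$. The number of its nonzero points is bounded in terms of $M$. All constraints hold when the intermediate variables are within $r/4$ of this path. Integrating over this set gives (K2).

Lemma 1(b) gives a.e. convergence of the kernels, and (K1) supplies domination. This proves (K4). □

When $\delta_n\to0$, single steps degenerate, and we group them into blocks. We use three facts about log-concave densities.

- Marginals and convolutions are log-concave (Prékopa 1973).
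- Such a density with covariance $A$ is bounded by $C_p(\det A)^{-1/2}$ (Lovász and Vempala 2007, theorem 5.14).
- If such densities converge weakly to a continuous density, they converge uniformly (Cule and Samworth 2010, proposition 2).

Write $p_{\theta,m}$ for the density of a sum of $m$ independent $P_\theta$ variables. The last fact and the central limit theorem give a local limit theorem for $p_{\theta,m}$, uniform over $\theta$ in compact subsets of the interior of $\mathcal C^*$.

**Lemma 4.** *Suppose $\delta_n\to0$. Fix $t>0$ and put $m=\lceil t/\delta_n\rceil$, $s=s_n$ and $\kappa=s^2/\delta_n$. Then $Z_i=\xi_{j+im}/s$ satisfies (K1) to (K3). If $h_n\ge(\log n)^2/n$, then (K4) holds as well. Up to a constant, the limit is*

$$T_t(x,y)=\phi_{tS}(y-x)\;E\exp\Big\{-\frac12\int_0^tB_r^T\Sigma^{-1}B_r\,dr\Big\},\tag{11}$$

*where $B$ is a Brownian bridge from $x$ to $y$ on $[0,t]$, with covariance $S$ per unit time.*

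*Proof.* Write $\delta=\delta_n$. Choose the range of $i$ so that between $m$ and $2m$ levels are left over at each end. Then $N\asymp\sqrt n$ and $ms^2\asymp\kappa$.

*Step 1: the kernels.* Number the sites of block $i$ as $0,\dots,m$, so that $\xi_0=sx$ and $\xi_m=sy$. Within this proof, $v$ is evaluated at the first level of the block. Let $\theta_i$ be the parameter for which $P_{\theta_i}$ has mean $v$. By lemma 1(a),

$$d_1+\dots+d_l=l\delta v+\gamma_l,\qquad\max_{l\le2m}|\gamma_l|=o(\epsilon_n)=o(s).$$

Introduce $\eta_l=(\xi_l-\xi_{l-1}+d_l)/\delta$. The constraints become $\eta_l\in\mathcal C$, and

$$\xi_l+\gamma_l=sx+\delta\sum_{r\le l}(\eta_r-v),\qquad z:=\sum_{l\le m}\eta_l=mv+\frac{s(y-x)+\gamma_m}{\delta}.\tag{12}$$

Up to a constant, $\prod I_{(\eta_l\in\mathcal C)}$ is $e^{\theta_i^Tz}$ times the joint density of $m$ independent $P_{\theta_i}$ variables. The factors $e^{\theta_i^Ts(y-x)/\delta}$ can be regrouped across blocks by summation by parts. We may thus take

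$$k_i(x,y)=m^{p/2}\,p_{\theta_i,m}(z)\;E\Big[e^{-\sum_{l=1}^mU_l(\xi_l)}\,\Big|\,\sum_l\eta_l=z\Big]\;e^{\kappa\omega_i^Ty},\tag{13}$$

where $\omega_i=(\theta_i-\theta_{i+1})/s=O(n^{-1/2}/s)=o(1)$. The two boundary terms $\exp\{\pm\theta_{\pm N_\pm}^TsZ_{\pm N_\pm}/\delta\}$ go into $g^\pm$.

*Step 2: upper bound.* Let $u_1,\dots,u_m$ be equally spaced on the segment from $-2x/|x|$ to $2y/|y|$, with $0/0=0$. Then $|u_{l+1}-u_l|/\delta\le5/t$ for large $n$. Summation by parts in (12) gives

$$s\sum_lu_l^T(\eta_l-v)\ \ge\ 2\kappa(|x|+|y|)-\frac{5s}t\sum_{l=1}^m|\xi_l|-C\kappa.$$

Together with lemma 1(c) for $B=5/t$, this yields

$$-\sum_lU_l(\xi_l)\ \le\ s\sum_lu_l^T(\eta_l-v)-2\kappa(|x|+|y|)+C\kappa.$$

Multiplying the density of $P_{\theta_i}$ by $e^{su_l^T(\eta-v)}$ gives the density of $P_{\theta_i-su_l}$ times a constant that is at most $e^{Cs^2}$. The sum of $m$ independent variables with these laws has a log-concave density bounded by $Cm^{-p/2}$. Substituting in (13) proves (K1).

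*Step 3: lower bound.* Let $|x|,|y|\le M$ and $u=z/m$, so that $|u-v|\le CMs$. Let $P_{\theta'}$ have mean $u$. Then

$$p_{\theta_i,m}(z)=p_{\theta',m}(mu)\,e^{-m\,\mathrm{KL}(P_{\theta'}\|P_{\theta_i})}\ \ge\ c\,m^{-p/2}e^{-CM^2\kappa},$$

by the local limit theorem and the bound $\mathrm{KL}\le C|u-v|^2$.

Given their sum, the $\eta_l$ are exchangeable with mean $u$, and their law does not depend on $\theta$. The conditional density of $\eta_1$ is

$$p_{\theta',1}(\eta)\,p_{\theta',m-1}(z-\eta)/p_{\theta',m}(z)\le Cp_{\theta',1}(\eta).$$

So $E|\eta_1-u|^2\le C$. Because the sum is fixed, $E(\eta_1-u)^T(\eta_2-u)\le0$. For every set $I$ of indices we therefore have, conditionally,

$$E\Big|\sum_{l\in I}(\eta_l-u)\Big|^2\le C|I|.\tag{14}$$

By (12), $E|\xi_l|^2\le CM^2s^2$.

The $\xi_l$ are also uniformly bounded. Indeed, $\delta\sum_{r\le l}\eta_r$ and $\delta\sum_{r>l}\eta_r$ lie in $\mathcal C$ and have a bounded sum, and $\mathcal C$ contains no line. Lemma 1(b) and Jensen's inequality now give $k_i(x,y)\ge e^{-CM^2\kappa}$. Restricting the intermediate $Z_i$ to $\mathbb B$ proves (K2).

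*Step 4: the ends.* Number the sites at the right end as $0,\dots,m'$, with $m\le m'\le2m$, and write $\theta=\theta_{N_+}$. The function $g^+$ is $e^{\theta^T\xi_0/\delta}$ times the integral of the remaining factors of (5).

Since $\theta\in\mathcal C^*$, the constraints imply $\theta^T\xi_0\le\theta^T\xi_l+C$ for each $l$. Averaging over $l$ gives

$$\theta^T\xi_0/\delta\le C\sum_{l=1}^{m'}|\xi_l|+Cm.$$

Now drop the constraints and apply lemma 1(c) with $s=1$ and large $B$. This gives $g^+\le e^{Cm}$.

For the lower bound on $\mathbb B$, restrict each $\eta_l$ to a fixed small ball about $v$ inside $\mathcal C$. All $\xi_l$ are then bounded, so $g^+\ge(c\delta)^{pm'}e^{-Cm}\ge e^{-Cm\log n}$ by assumption 4.

The left end is symmetric, apart from one extra factor $e^{-U}$, which is bounded above everywhere and bounded below on $\mathbb B$. Since $\kappa N\ge cm\epsilon_n^2\sqrt n=cm(\log n)^2$, (K3) follows.

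*Step 5: the limit.* If $h_n\ge(\log n)^2/n$, then $\epsilon_n^2\le\delta$, $s=\sqrt\delta$ and $\kappa=1$. Fix $x,y$ and take $i=o(N)$. By (12) and the local limit theorem,

$$m^{p/2}p_{\theta_i,m}(z)\to t^{p/2}\phi_{tS}(y-x).$$

Apply the same theorem to the joint density of finitely many partial sums given the total. It shows that the finite-dimensional laws of $r\mapsto\xi_{\lfloor r/\delta\rfloor}/\sqrt\delta$ converge to those of $B$. By (14), these processes are asymptotically equicontinuous in mean square. Hence $\sum_l\xi_l^T\Sigma^{-1}\xi_l$ converges in law to the integral in (11).

The errors in lemma 1(b) add up to $o(\sum|\xi_l|^2+m\epsilon_n^2)$, which tends to zero in mean. The same lemma shows that $\sum U_l$ is bounded below. Thus (13) converges pointwise to $t^{p/2}T_t$, and (K1) upgrades this to (K4). □

Put $G=(2\Gamma)^{-1}$. By (4), $GSG=\Sigma^{-1}$. The kernel (11) is the Feynman–Kac kernel of $\frac12\mathrm{tr}(S\nabla^2)-\frac12x^T\Sigma^{-1}x$, and differentiation shows that $e^{-x^TGx/2}$ is its positive eigenfunction. By the ground state transformation (Simon 1979), (7) is then the law, at times $0,t,2t,\dots$, of the stationary Ornstein–Uhlenbeck process $\zeta$ with drift $-SG\zeta$ and diffusion covariance $S$. In particular,

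$$\zeta_0\sim N(0,\Gamma),\qquad\mathrm{Cov}(\zeta_0,\zeta_{\pm t})=e^{-tSG}\,\Gamma.\tag{15}$$

**Lemma 5.** *Let $0<\delta<\infty$, and let $(\zeta_k)_{k\in\mathbb Z}$ be the stationary chain (7) for the kernel (10). Then (3) has the solution described in section 3.1, $\zeta_0\sim\mu_\delta$, and the strict inequality in theorem 2(b) holds. Moreover,*

$$\sum_{k\in\mathbb Z}\mathrm{Cov}(\zeta_0,\zeta_k)=\Sigma.\tag{16}$$

*Proof.* Put $\psi=\chi/\phi_\Sigma^{1/2}$. It solves (3) and is positive. By the Cauchy–Schwarz inequality,

$$\psi(x)^2\le C\int_{x-\delta v+\mathcal C}\phi_\Sigma.\tag{17}$$

Any bounded positive solution of (3) gives a positive $L^2$ eigenfunction of $T$, so uniqueness follows from lemma 2. Since $T(x,y)=T(-y,-x)$, the function $\tilde\chi(x)$ is proportional to $\chi(-x)$. Hence $\zeta_0\sim\mu_\delta$, and $E\zeta_0=0$.

The functions $\lambda^{-k}\phi_\Sigma^{-1/2}T^k\phi_\Sigma^{1/2}$ are log-concave by Prékopa's theorem, and they converge pointwise to a multiple of $\psi$. So $\psi(x)\psi(-x)$ is even and log-concave.

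This product also vanishes at infinity. Because $\mathcal C^*$ has nonempty interior, for each $x$ there is a unit vector $\theta\in\mathcal C^*$ with $|\theta^Tx|\ge c|x|$. One of the sets $\pm x-\delta v+\mathcal C$ is then at distance at least $c|x|-C$ from the origin, and (17) applies.

Condition on the linear functional in theorem 2(b), and use Prékopa's theorem and dominated convergence. The ratio of its densities under $\mu_\delta$ and $N(0,\Sigma)$ is positive, even and log-concave, and it tends to zero at infinity. Its average over $[-r,r]$ therefore strictly exceeds its average over the complement. This is the asserted inequality.

For (16), consider the cyclic chain with density proportional to $\prod_{k\in\mathbb Z/\ell\mathbb Z}T(x_k,x_{k+1})$. It consists of independent $N(0,\Sigma)$ vectors conditioned on an event that depends only on their differences. Their average is independent of the differences, so it remains $N(0,\Sigma/\ell)$. By cyclic symmetry, $\sum_kE(x_0x_k^T)=\Sigma$.

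Let $m_1,m_2$ denote multiplication by two coordinates. For $0<k<\ell$, the corresponding entry of $E(x_0x_k^T)$ is

$$\mathrm{tr}(m_1T^km_2T^{\ell-k})/\mathrm{tr}(T^\ell).$$

The operators $m_1T$ and $m_2T$ are Hilbert–Schmidt, and $\mathrm{tr}(m_1Pm_2P)=0$ because $E\zeta_0=0$. By lemma 2, the entry is $O(\varrho^k+\varrho^{\ell-k})$. For each fixed $k$, including $k=0$, lemma 2 also gives convergence to the stationary covariance as $\ell\to\infty$. Dominated convergence over $-\ell/2<k\le\ell/2$ proves (16). □

*Proof (of theorems 1 and 2).* Proposition 1(a), with lemma 3 or lemma 4, gives the moment bound of theorem 1. Proposition 1(b) gives the three limits in theorem 2, which are identified by lemma 5 and (15). The exponential moment bound gives convergence of moments. The unconstrained marginal is proportional to $e^{-U_j}$, so its limit follows from lemma 1(b) and (c) by dominated convergence.

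Finally, $E_n\xi_j\to0$ because $s_n\to0$ when $\delta_n\to0$, and because the limit law is centred otherwise. □

## Appendix B Proofs of Corollary 1 and Theorem 3

*Proof (of corollary 1).* For $\delta>0$, the limit law of $c^T\xi_j$ is symmetric with a positive density, so the posterior quantiles converge. For $\delta=0$ they tend to zero by theorem 1. The normal limit in lemma 1 then gives (a).

For (b), let $q_l$ be the lower or the upper unconstrained bound at level $\tau_l$. By lemma 1(b) and (c),

$$\sqrt n\,q_l=\sqrt n\,c^T\hat\beta(\tau_l)+g(\tau_l)+o(1)$$

uniformly in $l$, where $g$ is continuous. Repeated use of lemma 1(a) and the positivity of $c^Tv$ give, for $k<l$ and some $c'>0$,

$$\sqrt n(q_l-q_k)\ge c'\sqrt n(\tau_l-\tau_k)+g(\tau_l)-g(\tau_k)-o(1)\ge-o(1).$$

Thus $(q_l)$ is uniformly within $o(n^{-1/2})$ of its running maximum, which is already sorted. Sorting does not increase distances in the maximum norm, so it moves each bound by $o(n^{-1/2})$. □

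*Proof (of theorem 3).* We have $R_j=\sum_l\mathrm{Cov}_n(\xi_j,\xi_{j+l})$, summed over $|l|\le w_n/h_n$. Since $w_n\to0$, this range spans $o(N)$ steps of the chain in lemma 3 or lemma 4. The moment bound of proposition 1(a) applies to every sequence of levels tending to $\tau_*$, so it is uniform over the range.

We use the inequality of Davydov (1968). It bounds a covariance by a constant times the square root of the strong mixing coefficient times the product of the two $L^4$ norms.

Suppose $\delta_n\to\delta>0$. By this inequality and proposition 1(b), the $l^{th}$ term is $O(\varrho^{|l|/2})$, and each term converges to $\mathrm{Cov}(\zeta_0,\zeta_l)$. If $\delta<\infty$, the range expands to all of $\mathbb Z$ and the sum tends to $\Sigma$ by (16). If $\delta=\infty$, the limiting chain is i.i.d. $N(0,\Sigma)$, and the conclusion is the same.

Suppose $\delta_n\to0$. Lemma 4 with $t=1$, the Markov property and the same inequality give

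$$|\mathrm{Cov}_n(\xi_j,\xi_{j+l})|\le C\delta_ne^{-c|l|\delta_n}.$$

For each $t>0$, lemma 4 and (15) give

$$\delta_n^{-1}\mathrm{Cov}_n(\xi_j,\xi_{j\pm\lceil t/\delta_n\rceil})\to e^{-tSG}\Gamma.$$

The sum defining $R_j$ is, up to $O(\delta_n)$, the integral of this step function over $|t|\le\sqrt n\,w_n$. By dominated convergence,

$$R_j\to2\int_0^\infty e^{-tSG}\,\Gamma\,dt=(GSG)^{-1}=\Sigma.$$

Finally, $\hat D\to D$ and $\hat\sigma_j\to\sigma$, so $\hat V_j\to V$. By theorem 1 and lemma 1, $\sqrt n(E_n\beta_j-\beta_0(\tau_j))\to N(0,V)$ in distribution. This proves the coverage statement. □
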